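# Approximating particle systems in path spaces by mixtures of product measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path law of $N$ Langevin particles in mean-field interaction stays at bounded relative entropy from a product measure. We ask how many product measures must be mixed to make this entropy tend to zero. We work on a fixed time interval, with non-degenerate noise in the velocities, a bounded or Lipschitz kernel, and i.i.d. initial data satisfying a moment condition. The threshold is $e^{R_*N}$ components, where $R_*$ solves a rate-distortion problem for one trajectory. Growing mixtures of subexponential size, and arbitrary mixtures of i.i.d. laws, stall at the same explicit error. For positive mass, this error and $R_*$ are strictly positive for every non-constant kernel, even a purely attractive one, and $R_*$ is finite for Lipschitz kernels. For harmonic attraction with friction and deterministic initial data, $R_*$ vanishes at zero mass but tends to an explicit positive limit as the mass goes to zero.

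## 1. Introduction

Large systems of interacting particles are usually studied by replacing the particles with independent ones. A natural refinement is to make them independent only conditionally on a latent variable, such as a common random environment. This paper determines how large that variable must be if the refined model is to reproduce all the trajectories.

Consider the second-order system
$$
dX_i=V_i\,dt,\qquad m\,dV_i=\frac1{N-1}\sum_{j\ne i}K(X_i-X_j)\,dt-\gamma V_i\,dt+\sigma\,dW_i,\qquad 1\le i\le N. \tag{1.1}
$$
Here $X_i,V_i\in\mathbb R^d$, $m>0$, $\gamma\ge0$, the matrix $\sigma$ is invertible, and the $W_i$ are independent Brownian motions. The initial data are i.i.d. with law $\bar F_0$. The mean-field limit is the McKean SDE
$$
dX=V\,dt,\qquad m\,dV=K*\bar\rho_t(X)\,dt-\gamma V\,dt+\sigma\,dW,\qquad \bar\rho_t=\operatorname{Law}(X_t). \tag{1.2}
$$
Fix $T>0$ and let $E=C([0,T];\mathbb R^{2d})$. We write $P_N$ for the law of (1.1) on $E^N$ and $\mu$ for the law of $Z=(X,V)$ on $E$.

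The comparison of these laws in relative entropy $D(\cdot\|\cdot)$ has a long history [4, 10, 13]. Li, Wang and Wang [15] regard (1.1) as $N$ copies of (1.2) with a perturbed driving process. They obtain $D(P_N\|\mu^{\otimes N})\le Ce^{CT}$, with $C$ independent of $N$ and of the mass, and they liken the space of driving processes to a latent space. For $k$ particles the sharp bound is $O(k^2/N^2)$ [14, 2]. Thus one product measure describes any $o(N)$ particles, while an error of order one remains for the whole system.

Another line of work concerns mixtures of product measures. The decompositions in [3, 7, 8] allow errors on a macroscopic scale, such as normalized transport distance. At that accuracy a single product already suffices for (1.1). Marginals of general measures are treated in [1], an explicit mixture for finite-state Gibbs measures in [12], and permutation mixtures in [9]. The least information that makes random variables conditionally independent is Wyner's common information [19, 16]. Its coding theorems concern many copies of a fixed vector, whereas we have one sample of growing dimension.

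In this work we study
$$
\Delta_N(L)=\inf\Big\{D(P_N\|G):\ G=\sum_{1\le w\le L}p_w\,Q_{w,1}\otimes\dots\otimes Q_{w,N}\Big\},
$$
where the weights $p_w$ and the laws $Q_{w,i}\in\mathcal P(E)$ are arbitrary. We also study the infimum $\Delta_N^{\rm iid}$ over all mixtures $G=\int Q^{\otimes N}\pi(dQ)$, which includes all models of identical particles that are independent given a common noise. We prove the following for bounded or Lipschitz kernels, under the moment conditions of Section 3.

- There is an exponent $R_*$, given by a one-particle formula, such that $\Delta_N(e^{RN})$ tends to zero for $R>R_*$ and stays away from zero for $R<R_*$. Growing subexponential mixtures and common-noise models have the same explicit limiting error $\Delta_*$ (Theorem 3.4).
- Both $R_*$ and $\Delta_*$ are positive for every non-constant kernel. For bounded non-constant kernels and $\gamma>0$, $R_*$ is bounded away from zero uniformly in $m\le1$. For Lipschitz kernels it is finite (Theorem 3.6).
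- For $C^1$ Lipschitz kernels and $\gamma>0$, the small-mass lower limit of $R_*$ exceeds its value at $m=0$ by at least half the mean volume contraction of the overdamped flow. Equality holds for harmonic attraction from deterministic data (Section 4).

So the dependence in (1.1) amounts to $O(1)$ nats, yet a latent variable needs at least of order $N$ nats to explain it. To our knowledge, this question has not been considered for particle dynamics.

Section 2 presents the idea, Section 3 the main results, and Section 4 the zero-mass limit. Section 5 contains further discussion. Two lemmas are proved in the appendices.

## 2. The main idea

This section is informal and is not used in the proofs. For a centered path functional $f$, put
$$
\xi_N(f)=N^{-1/2}\sum_{i=1}^N f(Z_i).
$$
Under $P_N$ this is asymptotically Gaussian, with a variance $\langle f,\Sigma f\rangle$ in place of the independent value $\|f\|^2$. Under a mixture of products, it is a random shift plus a Gaussian whose variance is the average conditional variance of $f(Z_i)$. A mixture can therefore increase fluctuations cheaply, through the shift. It can decrease them only if the latent variable carries information about a positive fraction of the individual particles.

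It remains to see why some fluctuation always decreases. Let $f$ be a stochastic integral against the driving process. Subtracting the contribution $A^*f$ of the fluctuating force recovers the true noise. Hence $f-A^*f$ has variance $\|f\|^2$ in the interacting system, while for independent particles its variance is
$$
\|f\|^2-2\langle f,Af\rangle+\|A^*f\|^2 .
$$
Summed over a basis in time, the middle terms form the Itô–Stratonovich correction between the force and the noise. With inertia the positions are differentiable, so this correction vanishes and the last term produces a net decrease. The mechanism is analogous to Bode's sensitivity integral for feedback loops of relative degree two [5]. At $m=0$ the correction is present, and this causes the jump in Section 4.

## 3. The results for second-order systems

We use one of the following two assumptions.

**Assumption 3.1.** $K$ is bounded and Borel, and $\bar F_0$ has a finite second moment.

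**Assumption 3.2.** $K$ is Lipschitz, and $\int e^{c|z|^2}\bar F_0(dz)<\infty$ for some $c>0$.

In both cases (1.1) and (1.2) have weak solutions that are unique in law; see [15, Section 3] and [13].

### 3.1. The fluctuation operator

The normalized driving process
$$
\theta_t=\sigma^{-1}\Big(m(V_t-V_0)+\gamma(X_t-X_0)-\int_0^tK*\bar\rho_s(X_s)\,ds\Big)
$$
is a functional of the path, and it is a Brownian motion under $\mu$. Put
$$
k_t(x,y)=\sigma^{-1}\big(K(x-y)-K*\bar\rho_t(x)\big).
$$
There is a constant $\kappa$ such that
$$
\mathbb E\,e^{\lambda\cdot k_t(x,X_t)}\le e^{\kappa^2|\lambda|^2/2}\qquad(t\le T,\ x,\lambda\in\mathbb R^d). \tag{3.1}
$$
Under Assumption 3.1, Hoeffding's lemma gives $\kappa=\|\sigma^{-1}K\|_\infty$. Under Assumption 3.2, $X_t$ is uniformly sub-Gaussian by Grönwall's inequality, and $|k_t(x,y)|\le C(1+|y|)$.

Let $H$ be the space of centered functions in $L^2(\mu)$, and let $Z'$ be an independent copy of $Z$. The kernel
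$$
a(Z,Z')=\int_0^Tk_t(X_t,X'_t)\cdot d\theta_t
$$
is square integrable and centered in each variable. It defines a Hilbert–Schmidt operator $Af(z)=\int a(z,z')f(z')\mu(dz')$ on $H$.

If $f=Af$, then $\|\mathbb E[f|\mathcal F_t]\|^2\le d\kappa^2\int_0^t\|\mathbb E[f|\mathcal F_s]\|^2ds$ in the canonical filtration, so $f=0$. Hence $I-A$ is invertible, and we set
$$
\Sigma=(I-A)^{-1}(I-A^*)^{-1}.
$$
Since $\Sigma-I$ is Hilbert–Schmidt, $\Sigma$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $s_j>0$ and $\sum(s_j-1)^2<\infty$.

Let $\xi$ be the centered Gaussian process on $H$ with covariance $\langle f,g\rangle$. Write $M_N=dP_N/d\mu^{\otimes N}$ and
$$
\varphi(s)=\tfrac12(s-1-\log s),\qquad r_s(x)=s^{-1/2}e^{(1-1/s)x^2/2}.
$$
The next lemma is essentially classical [18, 17]. Appendix A proves it under our assumptions.

**Lemma 3.3.** *There is $p>1$ with $\sup_N\|M_N\|_{L^p(\mu^{\otimes N})}<\infty$. For $f\in H^q$, under $\mu^{\otimes N}$,*
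$$
(M_N,\xi_N(f))\Rightarrow(M,\xi(f)),\qquad M=\prod_jr_{s_j}(\xi(e_j)).
$$
*Under the probability measure $M\,d\mathbb P$, the process $\xi$ is centered Gaussian with covariance $\Sigma$. In particular, $D(P_N\|\mu^{\otimes N})\to\sum_j\varphi(s_j)$.*

### 3.2. Approximation by mixtures and a corollary

Call a random variable $U$, jointly distributed with $Z\sim\mu$, *admissible* if
$$
\mathbb E\operatorname{Var}(f(Z)\mid U)\le\langle f,\Sigma f\rangle\qquad\text{for all }f\in H .
$$
With $\mathcal I$ denoting mutual information, define
$$
R_*=\inf_{U\text{ admissible}}\mathcal I(Z;U)\in[0,\infty],\qquad \Delta_*=\sum_{s_j<1}\varphi(s_j). \tag{3.2}
$$

Only the law $\Pi$ of the posterior $Q=\operatorname{Law}(Z|U)$ matters here. It can be any probability measure on $\mathcal P(E)$ with barycenter $\mu$, and
$$
\mathcal I(Z;U)=\mathcal I(\Pi):=\int D(Q\|\mu)\,\Pi(dQ).
$$
Define an operator $0\le B\le I$ on $H$ by $\langle f,Bf\rangle=\int(Qf)^2\,\Pi(dQ)$. Then admissibility reads $I-B\le\Sigma$. Since $D(\cdot\|\mu)$ has weakly compact sublevel sets, so does $\mathcal I$ on all of $\mathcal P(\mathcal P(E))$.

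**Theorem 3.4.** *Suppose Assumption 3.1 or 3.2 holds.*

*(a) If $L_N\to\infty$ and $\log L_N=o(N)$, then $\Delta_N(L_N)\to\Delta_*$. Also $\Delta_N^{\rm iid}\to\Delta_*$.*

*(b) If $R>R_*$, then $\Delta_N(e^{RN})\to0$. If $0\le R<R_*$, then $\liminf_N\Delta_N(e^{RN})>0$.*

*Proof.* **Step 1: improving a mixture.** Let $G=\sum p_wQ_w$ be a mixture of at most $L$ products, with $D(P_N\|G)<\infty$. Draw $\mathbf Z\sim P_N$, and then draw $w$ from its posterior given $\mathbf Z$ in the model $G$. Let $P_w=\operatorname{Law}(\mathbf Z|w)$, with marginals $P_{w,i}$.

The chain rule gives $\mathbb E\,D(P_w\|Q_w)\le D(P_N\|G)$. Replacing $Q_w$ by $\bigotimes_iP_{w,i}$ can only decrease the left side. By convexity, $G'=\mathbb E\bigotimes_iP_{w,i}$ therefore satisfies $D(P_N\|G')\le D(P_N\|G)$. The random measure $\Pi_N=N^{-1}\sum_i\delta_{P_{w,i}}$ obeys
$$
N\,\mathbb E\,\mathcal I(\Pi_N)\le\mathbb E\,D(P_w\|\mu^{\otimes N})=\mathcal I(\mathbf Z;w)+D(P_N\|\mu^{\otimes N})\le\log L+C. \tag{3.3}
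$$

For a mixture of i.i.d. laws we proceed in the same way, using $\bar P_w=N^{-1}\sum_iP_{w,i}$, which minimizes $Q\mapsto D(P_w\|Q^{\otimes N})$. In this case $G'=\mathbb E\,\bar P_w^{\otimes N}$ and $\Pi_N=\delta_{\bar P_w}$.

**Step 2: the lower bounds in (a).** In both cases, $\mathbb E\int|Qg-\mu g|\,\Pi_N(dQ)\to0$ for every bounded $g$. For subexponential mixtures this follows from (3.3) and Pinsker's inequality. For i.i.d. mixtures the quantity is at most $\mathbb E_{P_N}|N^{-1}\sum g(Z_i)-\mu g|$, which tends to zero by Lemma 3.3. Hence, for bounded $f\in H^q$, the covariance of $\xi_N(f)$ given $w$ under $G'$ tends in probability to that of $\xi(f)$.

Take a finite set $\mathcal J\subset\{j:s_j<1\}$ and put $\psi(x)=\prod_{j\in\mathcal J}r_{s_j}(x_j)$. This function is bounded, with bounded derivatives. Apply the Donsker–Varadhan inequality to $\log(\psi(\xi_N(f))+\varepsilon)$. Lemma 3.3 and the uniform central limit theorem (Lemma 3.7 below) give
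$$
\liminf_N D(P_N\|G')\ge\mathbb E\big[M\log(\psi(\xi(f))+\varepsilon)\big]-\log\Big(\varepsilon+\sup_y\mathbb E\,\psi(y+\xi(f))\Big).
$$
Let $f\to(e_j)_{j\in\mathcal J}$ in $L^2$. In the limit the supremum is attained at $y=0$ and equals $1$. The right side is then at least $\sum_{\mathcal J}\varphi(s_j)-\log(1+\varepsilon)$. Now let $\varepsilon\to0$ and enlarge $\mathcal J$.

**Step 3: the upper bounds in (a).** Take a finite set $\mathcal J\subset\{j:s_j>1\}$. We use the Hubbard–Stratonovich representation
$$
M_{\mathcal J}:=\prod_{j\in\mathcal J}r_{s_j}(\xi(e_j))=\int e^{\xi(f)-\|f\|^2/2}\,\pi(df),
$$
where $\pi$ is the centered Gaussian law with covariance $\sum_{\mathcal J}(s_j-1)e_j\otimes e_j$. The integrand is continuous from $H$ to $L^1$. So $M_{\mathcal J}$ is an $L^1$ limit of finite convex combinations $g=\sum p_we^{\xi(f_w)-\|f_w\|^2/2}$ with bounded $f_w\in H$.

Let $G_N=\sum p_w\big((1+N^{-1/2}f_w)\mu\big)^{\otimes N}$. Its density $g_N$ satisfies $(M_N,g_N)\Rightarrow(M,g)$. For $0<\varepsilon<1$, the variables $M_N\log^+(M_N/\varepsilon)$ are uniformly integrable, so Fatou's lemma gives
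$$
\limsup_N D\big(P_N\|(1-\varepsilon)G_N+\varepsilon\mu^{\otimes N}\big)\le\mathbb E\Big[M\log\frac{M}{(1-\varepsilon)g+\varepsilon}\Big].
$$
As $g\to M_{\mathcal J}$, the upper limit of the right side is at most $\sum_{j\notin\mathcal J}\varphi(s_j)-\log(1-\varepsilon)$. This can be made arbitrarily close to $\Delta_*$. These mixtures have a fixed number of i.i.d. components, so (a) follows.

**Step 4: the lower bound in (b).** Suppose $\Delta_N(e^{RN})\to0$ along a subsequence, and apply Step 1 to nearly optimal mixtures. By (3.3), along a further subsequence $\Pi_N$ converges in law to a random $\Pi$ with $\mathbb E\,\mathcal I(\Pi)\le R$.

Fix a bounded continuous $f\in H$. Under $G'$ and given $w$, the variable $\xi_N(f)$ has mean and variance
$$
y_N=\sqrt N\int Qf\,\Pi_N(dQ),\qquad v(\Pi_N)=\int\operatorname{Var}_Q(f)\,\Pi_N(dQ).
$$
The function $v$ is bounded and continuous. By Pinsker's inequality and Lemma 3.3, $\xi_N(f)\Rightarrow\mathcal N(0,\langle f,\Sigma f\rangle)$ under $G'$. Hence $y_N$ is tight, and so $\int Qf\,\Pi(dQ)=0$ almost surely.

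Let $(y,\Pi)$ be a joint limit point of $(y_N,\Pi_N)$, and let $\zeta$ be an independent standard Gaussian. By Lemma 3.7, $y+v(\Pi)^{1/2}\zeta$ has law $\mathcal N(0,\langle f,\Sigma f\rangle)$. By the symmetry of $\zeta$, for every $n$,
$$
\mathbb E[v(\Pi)^n]\,\mathbb E\zeta^{2n}\le\mathbb E\big(y+v(\Pi)^{1/2}\zeta\big)^{2n}=\langle f,\Sigma f\rangle^n\,\mathbb E\zeta^{2n}.
$$
Thus $v(\Pi)\le\langle f,\Sigma f\rangle$ almost surely.

Let $f$ range over a countable family that is dense in $H$ and determines probability measures. We find that, almost surely, $\Pi$ has barycenter $\mu$ and is admissible. Therefore $R_*\le\mathbb E\,\mathcal I(\Pi)\le R$.

**Step 5: the upper bound in (b).** Let $U$ be admissible with $\mathcal I(Z;U)<R$, and fix $\varepsilon>0$. Take a finite partition of $E$, and an orthonormal basis $f=(f_1,\dots,f_q)$ of the functions in $H$ that are constant on its cells. By martingale convergence we can choose the partition so that $\mathbb E[M|\xi(f)]=r(\xi(f))$ is within $\varepsilon$ of $M$ in $L^1$. Here
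$$
r=\frac{d\mathcal N(0,S)}{d\mathcal N(0,I)},\qquad S_{ij}=\langle f_i,\Sigma f_j\rangle .
$$

The matrix $S_0=\mathbb E\operatorname{Cov}(f(Z)|U)$ satisfies $S_0\le S$ and $S_0\le I$. We modify the pair $(Z,U)$ twice.

- With a small independent probability, we let $U$ also reveal the cell of $Z$. This multiplies $S_0$ by a factor below one, so both inequalities become strict, while still $\mathcal I(Z;U)<R$.
- We then resample $Z$ from $\mu$ within its cell. This preserves $S_0$ and does not increase the information.

Put $\chi(U)=\mathbb E[f(Z)|U]$, whose covariance is $\Gamma=I-S_0>0$. The vector $\mathbb E[\chi(U)|Z]$ is centered and constant on cells, so it equals $\Gamma f(Z)$.

Let $\zeta\sim\mathcal N(0,\Gamma)$ and $\zeta'\sim\mathcal N(0,S_0)$ be independent. The weight $\psi=d\mathcal N(0,S-S_0)/d\mathcal N(0,\Gamma)$ satisfies $\mathbb E[\psi(\zeta)\mid\zeta+\zeta'=x]=r(x)$. Replace $\psi$ by a nonnegative smooth function of compact support within $\varepsilon$ of it in $L^1(\mathcal N(0,\Gamma))$. The conditional expectation becomes
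$$
\tilde r(x)=\int\psi\,d\mathcal N(\Gamma x,\Gamma-\Gamma^2),
$$
which is within $\varepsilon$ of $r$ in $L^1(\mathcal N(0,I))$.

Now take i.i.d. pairs $(Z_i,U_i)$ and put $\zeta_N(\mathbf U)=N^{-1/2}\sum\chi(U_i)$. Given $\mathbf Z$, this has mean $\Gamma\xi_N(f)$, and its covariance tends to $\Gamma-\Gamma^2$. By Lemma 3.7,
$$
g_N(\mathbf Z):=\mathbb E[\psi(\zeta_N(\mathbf U))\mid\mathbf Z]=\tilde r(\xi_N(f))+o_{L^1}(1).
$$
Lemma 3.3 then gives $\limsup_N\|g_N-M_N\|_1\le2\varepsilon$.

To reduce the number of components we use a weighted form of soft covering [19, 6]. Let $\ell(\mathbf u,\cdot)$ be the density of the product measure $\operatorname{Law}(\mathbf Z|\mathbf U=\mathbf u)$ with respect to $\mu^{\otimes N}$. Draw $L=\lfloor e^{RN}\rfloor-1$ independent copies $\mathbf U^w$ of $\mathbf U$, and put
$$
\hat g=\frac1L\sum_w\psi(\zeta_N(\mathbf U^w))\,\ell(\mathbf U^w,\cdot).
$$
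Then $\mathbb E\hat g=g_N$. Choose $\mathcal I(Z;U)<R'<R$ and split $\ell$ at the level $e^{R'N}$. Bounding the small part by its variance and the large part by its mean gives
$$
\mathbb E\|\hat g-g_N\|_1\le\|\psi\|_\infty\Big((e^{R'N}/L)^{1/2}+2\,\mathbb P\big(\ell(\mathbf U,\mathbf Z)>e^{R'N}\big)\Big).
$$
This tends to zero, because $N^{-1}\log\ell(\mathbf U,\mathbf Z)\to\mathcal I(Z;U)$ in probability. After normalization, some realization of $\hat g$ is a mixture of $L$ products within $4\varepsilon+o(1)$ of $P_N$ in $L^1$. Since $\varepsilon$ is arbitrary, Lemma 3.8 below completes the proof. ∎

**Corollary 3.5.** *Theorem 3.4(b) remains true, with the same $R_*$, when relative entropy is replaced by total variation.*

*Proof.* For $R>R_*$ use Pinsker's inequality. For $R<R_*$ use Lemma 3.8, absorbing its extra component by a slight increase of $R$. ∎

### 3.3. The exponent is positive for every interaction

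For a probability measure $\rho$ on $\mathbb R^d$ with finite second moment, put
$$
J(\rho)=\sup_{|\eta|\le1}\operatorname{Var}_{y\sim\rho}\Big(\int\eta(x)\cdot\sigma^{-1}K(x-y)\,\rho(dx)\Big),
$$
where $\eta$ ranges over Borel vector fields. A fixed countable family of smooth fields gives the same supremum.

**Theorem 3.6.** *Let $m>0$, and suppose Assumption 3.1 or 3.2 holds.*

*(a) With $\kappa$ as in (3.1),*
$$
R_*\ge\frac1{2(1+\kappa\sqrt T)^2}\int_0^TJ(\bar\rho_t)\,dt. \tag{3.4}
$$
*In particular, $R_*>0$ and $\Delta_*>0$ unless $K$ is almost everywhere constant.*

*(b) Suppose Assumption 3.1 holds, $\gamma>0$, and $K$ is not almost everywhere constant. With all other data fixed, $\inf_{0<m\le1}R_*>0$.*

*(c) Under Assumption 3.2, $R_*<\infty$.*

*Proof.* **(a)** Let $\Pi$ be admissible with $\mathcal I(\Pi)<\infty$. For $g=f-A^*f$ we have $\langle g,\Sigma g\rangle=\|f\|^2$. Testing $I-B\le\Sigma$ on $g$ gives
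$$
\|B^{1/2}(f-A^*f)\|^2\ge\|A^*f\|^2-2\langle f,Af\rangle . \tag{3.5}
$$

Let $\eta_t(x)$ be Lipschitz in $(t,x)$, bounded by $1$, and zero for $t$ near $0$. With $\delta=T/n$ and $t_i=i\delta$, put
$$
f_i=\delta^{-1/2}\int_{t_i}^{t_{i+1}}\eta_t(X_t)\cdot d\theta_t,\qquad u_t(y)=\int\eta_t(x)\cdot k_t(x,y)\,\bar\rho_t(dx). \tag{3.6}
$$
Itô's isometry gives $A^*f_i=\delta^{-1/2}\int_{t_i}^{t_{i+1}}u_t(X_t)\,dt$. Hence $\sum_i\|A^*f_i\|^2\to\int_0^T\mathbb E\,u_t(X_t)^2dt$ as $n\to\infty$. By Lemma 3.9 below, $\sum_i\langle f_i,Af_i\rangle\to0$.

The stochastic integral $\sum\lambda_if_i$ has quadratic variation at most $|\lambda|^2$. By (3.1) and Jensen's inequality, $u_t(X_t)$ is sub-Gaussian with constant $\kappa$. The Donsker–Varadhan inequality therefore yields
$$
\sum_i(Qf_i)^2\le2D(Q\|\mu),\qquad \sum_i(QA^*f_i)^2\le\int_0^T\big(Q[u_t(X_t)]\big)^2dt\le2\kappa^2T\,D(Q\|\mu).
$$
Integrate these against $\Pi$, sum (3.5) over $i$, and let $n\to\infty$. This gives
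$$
2(1+\kappa\sqrt T)^2\,\mathcal I(\Pi)\ge\int_0^T\mathbb E\,u_t(X_t)^2\,dt .
$$
The right side is continuous in $\eta\in L^2(dt\,\bar\rho_t(dx))$, so the inequality holds for all Borel $\eta$ with $|\eta|\le1$. Choosing $\eta_t$ measurably and nearly optimally from the countable family proves (3.4).

By Girsanov's theorem, $\bar\rho_t$ is equivalent to Lebesgue measure for $t>0$. For any such measure $\rho$, the equality $J(\rho)=0$ forces $K(x-y)=K*\rho(x)$ for almost every $(x,y)$, so that $K$ is almost everywhere constant. Finally, if $\Delta_*=0$ then $\Sigma\ge I$, a constant $U$ is admissible, and $R_*=0$.

**(b)** Here $\kappa=\|\sigma^{-1}K\|_\infty$ does not depend on $m$. Let $c(t)=\int_0^te^{-\gamma r/m}dr$. In the absence of force, the position has the law $\nu_t$ of $X_0+c(t)V_0$ plus an independent centered Gaussian with covariance
$$
\sigma\sigma^\top\gamma^{-2}\int_0^t(1-e^{-\gamma r/m})^2dr.
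$$
For $m\le1$ and $T/2\le t\le T$, these laws are tight. Their densities are uniformly bounded above and locally uniformly bounded below. Girsanov's theorem and the Cauchy–Schwarz inequality give, for Borel sets $O$,
$$
\bar\rho_t(O)^2\le e^{\kappa^2T}\nu_t(O),\qquad \nu_t(O)^2\le e^{\kappa^2T}\bar\rho_t(O).
$$
By the Dunford–Pettis theorem, these $\bar\rho_t$ form a weakly precompact subset of $L^1$. All its limit points are almost everywhere positive probability densities.

Along a weakly convergent sequence of densities, the inner integral in the definition of $J$ converges boundedly and pointwise for each $\eta$. By Egorov's theorem and uniform integrability, its variance converges too. So $J$ is weakly sequentially lower semicontinuous. It is positive at every limit point, and hence bounded away from zero on our family. Now apply (3.4).

**(c)** On $H$, the operator $A$ is also represented by the kernel $a^0=\int_0^T\mathsf k_t\cdot d\theta_t$, where $\mathsf k_t=\sigma^{-1}K(X_t-X'_t)$. Telescoping dyadic Riemann sums, as in the construction of Young's integral, gives
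$$
a^0=\mathsf k_0\cdot\theta_T+\sum_{n\ge0}\ \sum_{[s,t]}(\mathsf k_r-\mathsf k_s)\cdot(\theta_t-\theta_r).
$$
The inner sum runs over the $2^n$ dyadic intervals of generation $n$, and $r=(s+t)/2$. Since $\sup_t\mathbb E|V_t|^2<\infty$, each term has $L^2$ norm at most $C2^{-3n/2}$.

Each term depends on the two paths only through their vectors $(X_s,X_r,\theta_t-\theta_r)$. Rounding these vectors down to the mesh $2^{-q}$ changes the term by at most $C2^{-q}$ in $L^2$. By the second moment bound, the rounded vector has Shannon entropy at most $C(1+q)$. Telescope in $q$, starting from $q=2n$, and treat $\mathsf k_0\cdot\theta_T$ in the same way. We obtain $a^0=\sum_la_l$, where $a_l$ is a function of $(U_l(Z),U_l(Z'))$ for a discrete functional $U_l$, and
$$
\sum_l\|a_l\|_2\big(1+\operatorname{Ent}(U_l)\big)\le C\sum_n2^n(1+n)2^{-3n/2}<\infty .
$$

Let $\bar a=\sum\|a_l\|_2$, which we may assume is positive. Choose $l$ independently of $Z$ with probability $\|a_l\|_2/\bar a$, and set $U=(l,U_l(Z))$. Then $\mathcal I(Z;U)<\infty$, and the associated operator $B$ satisfies
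$$
|\langle g,Af\rangle|\le\sum_l\|a_l\|_2\,\|\mathbb E[g|U_l]\|\,\|\mathbb E[f|U_l]\|\le\bar a\,\|B^{1/2}g\|\,\|B^{1/2}f\| .
$$
Hence $\Sigma^{-1}=I-A-A^*+A^*A\le I+nB$ for any integer $n\ge2\bar a+\bar a^2$.

Take copies $U^1,\dots,U^n$ of $U$ that are independent given $Z$. Together they carry information at most $n\,\mathcal I(Z;U)$. For $f\in H$, let $g=n(I+nB)^{-1}f$ and predict $f(Z)$ by $n^{-1}\sum_j\mathbb E[g(Z)|U^j]$. Given $Z$, this predictor has mean $Bg$. Its mean square error is therefore at most
$$
\|f-Bg\|^2+n^{-1}\langle g,Bg\rangle=\langle f,(I+nB)^{-1}f\rangle\le\langle f,\Sigma f\rangle .
$$
So $(U^1,\dots,U^n)$ is admissible. ∎

### 3.4. Some auxiliary lemmas

The first lemma is the standard estimate given by Lindeberg's replacement method.

**Lemma 3.7.** *Let $Y_1,\dots,Y_N$ be independent vectors in $\mathbb R^q$, bounded by $c$, and put $Y=N^{-1/2}\sum Y_i$. Let $Y'$ be Gaussian with the same mean and covariance. For $\psi\in C_b^3$,*
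$$
|\mathbb E\psi(Y)-\mathbb E\psi(Y')|\le C(\psi,c,q)\,N^{-1/2}.
$$

The second converts total variation into relative entropy at the cost of one component.

**Lemma 3.8.** *Let $p$ be as in Lemma 3.3. For every $G\in\mathcal P(E^N)$ and $0<\varepsilon<1$,*
$$
D\big(P_N\|(1-\varepsilon)G+\varepsilon\mu^{\otimes N}\big)\le-\log(1-\varepsilon)+C\big(TV(P_N,G)/\varepsilon\big)^{1-1/p},
$$
*where $C$ does not depend on $N$, $G$ or $\varepsilon$.*

*Proof.* Let $g$ be the density of the absolutely continuous part of $G$. Then $\|M_N-g\|_1\le2\,TV(P_N,G)$ and
$$
\frac{(1-\varepsilon)M_N}{(1-\varepsilon)g+\varepsilon}\le1+\frac{|M_N-g|}{\varepsilon}.
$$
Integrate the logarithm against $P_N$. Then use Hölder's inequality and $(\log(1+x))^{p/(p-1)}\le Cx$. ∎

The third is where inertia enters the lower bound. It is proved in Appendix B.

**Lemma 3.9.** *Let $m>0$, and let $\eta$ be bounded and Lipschitz in $(t,x)$. Suppose that Assumption 3.2 holds, or that Assumption 3.1 holds and $\eta_t=0$ for $t$ near $0$. Then the functions in (3.6) satisfy $\sum_i\langle f_i,Af_i\rangle\to0$ as $n\to\infty$.*

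## 4. Application to the zero-mass limit

Let $\gamma>0$. Setting $m=0$ in (1.1) gives the first-order system
$$
\gamma\,dX_i=\frac1{N-1}\sum_{j\ne i}K(X_i-X_j)\,dt+\sigma\,dW_i .
$$
Sections 3.1 and 3.2 hold for this system with the same proofs, on the space of position paths. We now display the dependence on $m\ge0$, keeping all other data fixed.

### 4.1. A jump inequality

**Theorem 4.1.** *Suppose Assumption 3.2 holds, $K\in C^1$ and $\gamma>0$. Let $\bar\rho^0_t$ be the mean-field law for $m=0$, and put*
$$
\Lambda=-\frac1{2\gamma}\int_0^T\!\!\iint\operatorname{div}K(x-y)\,\bar\rho_t^0(dx)\,\bar\rho_t^0(dy)\,dt .
$$
*Then $\liminf_{m\downarrow0}R_*(m)\ge R_*(0)+\Lambda^+$, where $\Lambda^+=\max(\Lambda,0)$.*

*Proof.* **Step 1: a common space.** For Lipschitz $K$ and $m>0$, the trajectory and the pair $(Z_0,\theta)$ determine each other. Following the viewpoint of [15], we compute $R_*(m)$ on the space of such pairs. There $\mu$ is the product of $\bar F_0$ and Wiener measure, whatever the mass. For $m=0$ this adds the unused coordinate $V_0$. Discarding it preserves admissibility and does not increase information.

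Put $g_m(t)=(1-e^{-\gamma t/m})/\gamma$ and $g_0=1/\gamma$. Then
$$
X_t^m=X_0+mg_m(t)V_0+\int_0^tg_m(t-r)\big(K*\bar\rho_r^m(X^m_r)\,dr+\sigma\,d\theta_r\big). \tag{4.1}
$$
Grönwall's inequality gives $\sup_t\mathbb E|X_t^m-X_t^0|^2\to0$ as $m\to0$. Hence $A_m\to A_0$ in Hilbert–Schmidt norm, and $\Sigma_m\to\Sigma_0$ in operator norm.

**Step 2: two limits of a trace.** For $\phi\in L^2([0,T];\mathbb R^d)$, let $\iota\phi=\int\phi\cdot d\theta$. Let $\pi_n$ be the projection onto step functions of mesh $\delta=T2^{-n}$, and put $\tau_n(m)=\operatorname{tr}(\pi_n\iota^*A_m\iota\pi_n)$. For $m>0$, Lemma 3.9 with constant fields gives $\tau_n(m)\to0$ as $n\to\infty$.

For $m=0$, put $u_s(y)=\int k_s(x,y)\bar\rho^0_s(dx)$. Then
$$
\tau_n(0)=\sum_i\frac1\delta\int_{t_i}^{t_{i+1}}\mathbb E\big[(u_s(X^0_s)-u_s(X^0_{t_i}))\cdot(\theta_s-\theta_{t_i})\big]\,ds .
$$
The derivative $\nabla u_s(y)=-\sigma^{-1}\mathbb E\,\nabla K(X_s^0-y)$ is bounded and jointly continuous. Also $X^0_s-X^0_{t_i}=\gamma^{-1}\sigma(\theta_s-\theta_{t_i})+O(\delta)$ in $L^4$. So the expectation equals
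$$
\gamma^{-1}(s-t_i)\,\mathbb E\operatorname{tr}\big(\nabla u_{t_i}(X^0_{t_i})\sigma\big)+o(\delta),
$$
uniformly in $i$ and $s$. It follows that $\tau_n(0)\to\Lambda$.

**Step 3: information at high frequencies.** We may assume that the lower limit in the theorem is finite. Choose $m_l\to0$ and measures $\Pi_l$, admissible for $m_l$, such that $\mathcal I(\Pi_l)$ converges to it. Choose $n_l\to\infty$ so slowly that $\tau_{n_l}(m_l)\to\Lambda$.

Sum (3.5) over the Haar basis of the range of $I-\pi_{n_l}$, generation by generation. The terms $\langle f,Af\rangle$ add up to $-\tau_{n_l}(m_l)$. Since $B_l\le I$, we obtain
$$
\|B_l^{1/2}\iota(I-\pi_{n_l})\|_{HS}+\|A_{m_l}^*\iota(I-\pi_{n_l})\|_{HS}\ge\big(2\tau_{n_l}(m_l)^+\big)^{1/2}.
$$
The second term tends to zero by Step 1.

For $Q$ of finite entropy, the entropy inequality gives $q_Q\in L^2$ with $Q(\iota\phi)=\langle q_Q,\phi\rangle$ and $\|q_Q\|^2\le2D(Q\|\mu)$. With $h_Q=(I-\pi_{n_l})q_Q$, we have shown that
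$$
\liminf_l\int\|h_Q\|^2\,\Pi_l(dQ)\ge2\Lambda^+. \tag{4.2}
$$

**Step 4: removing this information.** Let $\tilde Q$ be the image of $Q$ under the shift $\theta\mapsto\theta-\int_0^\cdot h_Q$. Let $\tilde\Pi_l$ be the image of $\Pi_l$ under $Q\mapsto\tilde Q$. The Cameron–Martin formula gives
$$
D(\tilde Q\|\mu)=D(Q\|\mu)-Q(\iota h_Q)+\tfrac12\|h_Q\|^2=D(Q\|\mu)-\tfrac12\|h_Q\|^2 .
$$
Since $h_Q$ has mean zero on each mesh interval, the shift has uniform norm at most $(T2^{-n_l})^{1/2}\|h_Q\|$. So, along a subsequence, $\Pi_l$ and $\tilde\Pi_l$ converge to the same $\Pi$. Testing on bounded continuous functions shows that $\Pi$ has barycenter $\mu$ and is admissible for $m=0$. By lower semicontinuity and (4.2),
$$
R_*(0)\le\mathcal I(\Pi)\le\liminf_l\mathcal I(\tilde\Pi_l)\le\lim_l\mathcal I(\Pi_l)-\Lambda^+.\qquad∎
$$

### 4.2. Harmonic attraction

The next result shows that Theorem 4.1 is sharp, and that Theorem 3.6(a) fails without inertia.

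**Corollary 4.2.** *Let $K(x)=-\omega x$ with $\omega>0$, let $\gamma>0$, and let $\bar F_0$ be a point mass. Then*
$$
R_*(0)=\Delta_*(0)=0,\qquad\lim_{m\downarrow0}R_*(m)=\frac{\omega dT}{2\gamma}.
$$

*Proof.* Let $\mathcal G_m$ be causal convolution with $g_m$ on $L^2([0,T];\mathbb R^d)$. Here $k_t(x,y)=\omega\sigma^{-1}(y-\mathbb EX_t)$, so (4.1) gives $A_m=\iota(I+\omega\mathcal G_m)^{-1}\omega\mathcal G_m\iota^*$. Consequently
$$
\Sigma_m=I+\iota\big(\omega(\mathcal G_m+\mathcal G_m^*)+\omega^2\mathcal G_m\mathcal G_m^*\big)\iota^* .
$$
The operator $\mathcal G_0+\mathcal G_0^*$ has the constant kernel $1/\gamma$ and is nonnegative. Thus $\Sigma_0\ge I$, which proves the first claim. Theorem 4.1 gives the lower bound in the second.

For the upper bound, the same formula gives $\Sigma_m\ge I-\iota\mathcal D_m\iota^*$, where $\mathcal D_m$ has kernel $(\omega/\gamma)e^{-\gamma|t-s|/m}$. This operator is nonnegative. Its eigenvalues $b_j$, with orthonormal eigenfunctions $\phi_j$, satisfy
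$$
\sum_jb_j=\frac{\omega dT}\gamma,\qquad b_j\le\frac{2\omega m}{\gamma^2}. \tag{4.3}
$$

For small $m$, let $U=(U_j)$ with $U_j=\sqrt{b_j}\,\iota\phi_j+\sqrt{1-b_j}\,\zeta_j$, where the $\zeta_j$ are new independent standard Gaussians. The $U_j$ are orthonormal, so Bessel's inequality gives $\langle f,Bf\rangle\ge\sum b_j\langle f,\iota\phi_j\rangle^2$. Hence $U$ is admissible, and by (4.3),
$$
R_*(m)\le\mathcal I(Z;U)=-\frac12\sum_j\log(1-b_j)\longrightarrow\frac{\omega dT}{2\gamma}.\qquad∎
$$

## 5. More discussions

### 5.1. The dependence on the mass

The entropy bound of [15] is insensitive to the mass, and the jump of $R_*$ is consistent with this. In Corollary 4.2, the min-max principle and (4.3) give $\Delta_*(m)\le\sum_j\varphi(1-b_j)=O(m)$. Light particles are thus well approximated by a common-noise model. Removing the small remaining error nevertheless costs about $\omega dT/(2\gamma)$ nats per particle. The reason is that the error is quadratic in the $b_j$, while the information is linear in them.

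### 5.2. Remaining questions

All limits in $N$ are taken with $m$ and $T$ fixed, and we give no convergence rates. We have not determined the limiting error for $0<R<R_*$, or the behavior at $R=R_*$. We also do not know whether $R_*$ can be infinite for a bounded kernel that is not Lipschitz.

## Appendix A. Proof of Lemma 3.3

We work under $\mu^{\otimes N}$. Put $b_i(t)=\frac1{N-1}\sum_{j\ne i}k_t(X_i(t),X_j(t))$ and $b=(b_1,\dots,b_N)$.

**Integrability.** We use a subdivision into short time intervals, in the spirit of [11]. Given $X_i$, the vector $b_i$ is sub-Gaussian with variance proxy $\kappa^2/(N-1)$. By Jensen's inequality, for $0\le8c\kappa^2\le1$,
$$
\mathbb E\,e^{c|b(t)|^2}\le\mathbb E\,e^{cN|b_1(t)|^2}\le2^{d/2}.
$$
So Novikov's condition holds on short intervals. Girsanov's theorem and uniqueness in law give $M_N=M_N(T)$, where $M_N(t)=\mathcal E(\int_0^t\sum b_i\cdot d\theta_i)$ is the stochastic exponential.

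Choose $\delta=T/n$ with $48\delta\kappa^2\le1$, and let $Y=\int_t^{t+\delta}\sum b_i\cdot d\theta_i$. For $1<p\le2$,
$$
M_N(t+\delta)^p=\big(M_N(t)^{p^2}\mathcal E(p^2Y)\big)^{1/p}e^{(p^3-p)\langle Y\rangle/2}.
$$
Since $\frac p{p-1}\cdot\frac{p^3-p}2\le6$, the inequalities of Hölder and Jensen give
$$
\mathbb EM_N(t+\delta)^p\le2^{d/2}\big(\mathbb EM_N(t)^{p^2}\big)^{1/p}.
$$
Iterating this proves the $L^p$ bound for $p=2^{2^{-n}}$.

**Convergence.** We have
$$
\log M_N=\frac1{N-1}\sum_{i\ne j}a(Z_i,Z_j)-\frac1{2(N-1)^2}\sum_i\sum_{j,l\ne i}\int_0^Tk_t(X_i,X_j)\cdot k_t(X_i,X_l)\,dt .
$$
By the law of large numbers, the terms with $j=l$ contribute $-\frac12\|A\|^2_{HS}$ in the limit.

For $j\ne l$, the summand is centered in $Z_j$ and in $Z_l$, and its average over $Z_i$ is the kernel of $A^*A$. After subtracting this average it is centered in all three variables. That remainder contributes $O(N^{-1/2})$ in $L^2$. Thus
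$$
\log M_N=\frac1{2N}\sum_{i\ne j}h(Z_i,Z_j)-\frac12\|A\|^2_{HS}+o_{\mathbb P}(1),
$$
where $h=\sum_j(1-s_j^{-1})e_j\otimes e_j$ is the kernel of $A+A^*-A^*A=I-\Sigma^{-1}$.

Truncating this series at $j=n$ produces an error of variance at most $\sum_{j>n}(1-s_j^{-1})^2$, uniformly in $N$. The finite-dimensional central limit theorem now gives the joint convergence, with
$$
\log M=\frac12\sum_j(1-s_j^{-1})\big(\xi(e_j)^2-1\big)-\frac12\|A\|^2_{HS}.
$$
Uniform integrability gives $\mathbb EM=1$. By independence, $\mathbb E[M\mid\xi(e_1),\dots,\xi(e_n)]$ is proportional to $\prod_{j\le n}r_{s_j}(\xi(e_j))$, and hence equal to it. This proves the product formula and the statement about the covariance. Finally, the $L^p$ bound gives $\mathbb E\,M_N\log M_N\to\mathbb E\,M\log M=\sum\varphi(s_j)$. ∎

## Appendix B. Proof of Lemma 3.9

Constants in this appendix may depend on $m$. Put
$$
\Psi(t,s)=\mathbb E\Big[u_s(X_s)\int_t^s\eta_r(X_r)\cdot d\theta_r\Big].
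$$
Then $\langle f_i,Af_i\rangle=\delta^{-1}\int_{t_i}^{t_{i+1}}\Psi(t_i,s)\,ds$. It suffices to show that $\Psi(t,s)=O(\delta^{1.1})$ uniformly for $0\le s-t\le\delta$.

Let $c(\tau)=\int_0^\tau e^{-\gamma r/m}dr$, which is comparable to $\tau$ on $[0,T]$, and let $\beta_r=K*\bar\rho_r(X_r)$. For fixed $s$, the process $Y_r=X_r+c(s-r)V_r$ satisfies
$$
dY_r=m^{-1}c(s-r)(\beta_r\,dr+\sigma\,d\theta_r),\qquad Y_s=X_s .
$$
So $X_s=Y_t+\Xi+O(\delta^2)$ in $L^2$, where $\Xi=m^{-1}\int_t^sc(s-r)\sigma\,d\theta_r$ is Gaussian of size $O(\delta^{3/2})$. Since $Y_t$ is $\mathcal F_t$-measurable,
$$
\Psi(t,s)=\mathbb E\Big[\big(u_s(X_s)-u_s(Y_t)\big)\int_t^s\eta_r(X_r)\cdot d\theta_r\Big]. \tag{B.1}
$$

**Case 1: Assumption 3.2.** The functions $u_s$ are uniformly Lipschitz, so (B.1) is $O(\delta^2)$.

**Case 2: Assumption 3.1.** Now $\beta$ and $u$ are bounded, and only times $t\ge t_*>0$ matter. We first prove a smoothing estimate. For $\alpha\in\{0,0.3\}$,
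$$
|\mathbb E\phi(Y_t+h)-\mathbb E\phi(Y_t)|\le C\|\phi\|_{C^\alpha}|h|^{\alpha+0.3}\qquad(t_*\le t\le s\le T). \tag{B.2}
$$
For $\alpha=0$ the norm is the supremum norm, and $\phi$ may be any bounded Borel function.

It is enough to treat smooth $\phi$. Let $\mathsf P_v$ be convolution with $\mathcal N(0,v\sigma\sigma^\top)$, and put
$$
v(r)=m^{-2}\int_r^tc(s-r')^2dr'\ge C^{-1}(t-r)(s-r)^2.
$$
Itô's formula gives
$$
\mathbb E\phi(Y_t+h)=\mathbb E\,\mathsf P_{v(0)}\phi(Y_0+h)+\frac1m\int_0^tc(s-r)\,\mathbb E\big[\beta_r\cdot\nabla\mathsf P_{v(r)}\phi(Y_r+h)\big]dr .
$$
The Hölder seminorms of order $\alpha+0.3$ of $\mathsf P_v\phi$ and $\nabla\mathsf P_v\phi$ are at most $Cv^{-0.15}\|\phi\|_{C^\alpha}$ and $Cv^{-0.65}\|\phi\|_{C^\alpha}$, respectively. Moreover, $v(0)\ge C^{-1}t_*^3$, and $c(s-r)v(r)^{-0.65}\le C(t-r)^{-0.95}$ is integrable. This proves (B.2).

Apply (B.2) with $t=s$, $\alpha=0$ and $\phi(x)=\eta_s(x)\cdot\sigma^{-1}K(x-y)$. Since
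$$
u_s(y+h)-u_s(y)=\mathbb E\phi(X_s-h)-\mathbb E\phi(X_s)+O(|h|),
$$
the functions $u_s$ are uniformly bounded in $C^{0.3}$.

We now make two replacements in (B.1). Replacing $\eta_r(X_r)$ by $\eta_t(Y_t)$ costs $O(\delta^{3/2})$, because $\sup_r\mathbb E|V_r|^2<\infty$. Replacing $X_s$ by $Y_t+\Xi$ costs $O(\delta^{0.6+0.5})$. The pair $(\Xi,\theta_s-\theta_t)$ is independent of $\mathcal F_t$, so what remains is
$$
\mathbb E\big[(w(\Xi)-w(0))\cdot(\theta_s-\theta_t)\big],\qquad w(h)=\mathbb E[\eta_t(Y_t)\,u_s(Y_t+h)].
$$
The function $w$ is bounded, and $w(h)=\mathbb E[(\eta_tu_s)(Y_t+h)]+O(|h|)$. By (B.2) with $\alpha=0.3$, we get $|w(h)-w(0)|\le C|h|^{0.6}$. The remaining term is therefore $O(\delta^{0.9+0.5})$. ∎

## References

[1] M. Arnese and D. Lacker, *Approximate independence of typical marginals of high-dimensional probability measures*, arXiv:2611.07460.

[2] M. Arnese and D. Lacker, *Sharp propagation of chaos for mean field Langevin dynamics, control, and games*, arXiv:2603.10988.

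[3] T. Austin, *Multi-variate correlation and mixtures of product measures*, arXiv:1809.10272.

[4] G. Ben Arous and O. Zeitouni, *Increasing propagation of chaos for mean field models*, Ann. Inst. H. Poincaré Probab. Statist. 35 (1999), 85–102.

[5] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

[6] P. Cuff, *Distributed channel synthesis*, IEEE Trans. Inform. Theory 59 (2013), 7071–7096.

[7] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, arXiv:1811.11530.

[8] R. Eldan and R. Gross, *Decomposition of mean-field Gibbs distributions into product measures*, arXiv:1708.05859.

[9] Y. Han and J. Niles-Weed, *Approximate independence of permutation mixtures*, arXiv:2408.09341.

[10] P.-E. Jabin and Z. Wang, *Mean field limit and propagation of chaos for Vlasov systems with bounded forces*, J. Funct. Anal. 271 (2016), 3588–3627.

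[11] J.-F. Jabir, *Rate of propagation of chaos for diffusive stochastic particle systems via Girsanov transformation*, arXiv:1907.09096.

[12] J. Jalowy, Z. Kabluchko and M. Löwe, *Propagation of chaos and residual dependence in Gibbs measures on finite sets*, arXiv:2410.08004.

[13] D. Lacker, *On a strong form of propagation of chaos for McKean–Vlasov equations*, Electron. Commun. Probab. 23 (2018).

[14] D. Lacker, *Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions*, arXiv:2105.02983.

[15] L. Li, Y. Wang and Y. Wang, *Propagation of chaos in path spaces via information theory*, arXiv:2312.00339.

[16] W. Liu, G. Xu and B. Chen, *The common information of N dependent random variables*, arXiv:1010.3613.

[17] T. Shiga and H. Tanaka, *Central limit theorem for a system of Markovian particles with mean field interactions*, Z. Wahrsch. Verw. Gebiete 69 (1985), 439–459.

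[18] A.-S. Sznitman, *Nonlinear reflecting diffusion process, and the propagation of chaos and fluctuations associated*, J. Funct. Anal. 56 (1984), 311–336.

[19] A. D. Wyner, *The common information of two dependent random variables*, IEEE Trans. Inform. Theory 21 (1975), 163–179.
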